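# The Sharp Step Size of a Multi-Operator Splitting Scheme Derived from ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anshika, Li, Ghosh and Zhang append a proximal correction for the smooth term to Davis–Yin splitting and observe that it permits larger step sizes. They extend the scheme formally to several smooth terms, with one correction for each. We ask what becomes of the gain when a fixed smooth function is cut into many convex pieces, and show that it turns into a loss. Suppose there are $n$ pieces, the gradient of their sum is $L$-Lipschitz, and there is at most one nonsmooth term. Then the largest step size that guarantees convergence is $(1+\Theta(1/n))/L$, asymptotically half of what is available with no corrections. Above this threshold the scheme can cycle even when the objective is $\frac L2\|x\|^2$ on $\mathbb R^3$. For purely quadratic splittings the limiting threshold is exactly $2/L$. With two nonsmooth terms and two quadratic pieces, no step size guarantees convergence.

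## 1 Introduction

A splitting method minimizes a sum of functions by handling one term at a time. Douglas–Rachford splitting (DRS) [9, 13] treats two terms by proximal steps and converges for every step size. Davis–Yin splitting [7] admits a third, smooth term through its gradient, at the price of a step size restriction. Anshika, Li, Ghosh and Zhang [1] modified the dual form of three-block ADMM and obtained a scheme that uses both the gradient and the proximal map of the smooth term. They proved convergence for every step size under an orthogonality assumption, and observed convergence far beyond the Davis–Yin range in experiments.

This paper concerns the multi-operator version of their scheme. Consider

$$\min_x\ \Phi(x)=f(x)+g(x)+H(x),\qquad H=h_1+\dots+h_n,\tag{1}$$

where $f,g$ are proper, closed and convex, the $h_i$ are convex and differentiable, and $\nabla H$ is $L$-Lipschitz. For a step size $\gamma>0$, the scheme reads

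$$\begin{aligned}
x^k&=\operatorname{prox}_{\gamma g}(z^k),\\
v_0^k&=\operatorname{prox}_{\gamma f}\big(2x^k-z^k-\gamma\nabla H(x^k)\big),\\
v_i^k&=\operatorname{prox}_{\gamma h_i}\big(v_{i-1}^k+\gamma\nabla h_i(x^k)\big),\qquad i=1,\dots,n,\\
z^{k+1}&=z^k+v_n^k-x^k.
\end{aligned}\tag{2}$$

The case $n=1$ is the main method of [1]. The case $n=2$ is Algorithm 3 there, and general $n$ is indicated in the remark following it. Neither extension comes with a convergence result. We call the steps in the third line *corrections*. Omitting them gives Davis–Yin splitting, which converges for $\gamma L<2$.

Cutting $H$ into more pieces makes each correction easier to compute. For least squares with one piece per row, a correction is a rank-one update. It is then natural to ask: *does the step size advantage survive this refinement, and can the corrections ever be worse than doing nothing?*

Familiar special cases suggest that they cannot be worse. Take $f=g=0$. For $n=1$, (2) is the proximal point method. For $n=2$, it is DRS in the variable $x+\gamma\nabla h_2(x)$. For quadratics on $\mathbb R^d$ with commuting Hessians, it converges for every $n$ and every $\gamma$.

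The general answer is different. Let $\sigma_n$ be the supremum of all $s$ such that $\gamma L\le s$ guarantees weak convergence of $x^k$ to a minimizer, from every starting point, on every solvable problem (1) with $f=0$ or $g=0$. Our main result is

$$1+\frac{2}{n+2}\ \le\ \sigma_n\ \le\ 1+\frac Cn.\tag{3}$$

The lower bound holds for all $n$. The upper bound holds for all large $n$, with an absolute constant $C$. Thus the step size $1/L$ is safe however $H$ is cut and in whatever order the pieces are used, and no larger multiple of $1/L$ has this property. Only the Lipschitz constant of the total gradient enters, and it can be $n$ times smaller than the sum of the individual constants.

Two further results delimit (3). If $f=g=0$ and all pieces are quadratic, the limiting constant is exactly $2$. If $f$ and $g$ are both nonsmooth, no step size is safe, already for the four-operator scheme of [1] with quadratic pieces. To our knowledge, these are the first sharp step size bounds for (2) with arbitrarily many nonlinear or noncommuting terms.

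Section 2 collects notation. Section 3 reviews related schemes and derives the basic inequality for the corrections. Sections 4 and 5 prove the lower and upper bounds in (3). Section 6 treats quadratic pieces, and Section 7 concludes.

## 2 Notation and Basic Facts

Throughout, $\mathcal X$ is a real Hilbert space, differentiability is in the Fréchet sense, and (1) has a minimizer, with optimal value $\Phi^*$. Multiplying all functions by $\gamma$ reduces (2) to step size one. **In all proofs and lemmas we therefore take $\gamma=1$**, and write $s=\gamma L>0$ for the Lipschitz constant of $\nabla H$.

We use the following standard facts [4].

- Proximal maps are firmly nonexpansive. For differentiable convex $h$, we have $v=\operatorname{prox}_h(u)$ if and only if $v+\nabla h(v)=u$.
- The graph of a maximal monotone operator, such as $\partial\Phi$, is weak-to-strong sequentially closed.
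- (Opial's lemma.) If $\|x^k-x^*\|$ converges for every minimizer $x^*$, and every weak cluster point of $(x^k)$ is a minimizer, then $x^k$ converges weakly to a minimizer.

For differentiable convex $h$, let $D_h(w,x)=h(w)-h(x)-\langle\nabla h(x),w-x\rangle\ge0$. The descent lemma states that $D_H(w,x)\le\frac s2\|w-x\|^2$. The three-point identity [6] is

$$\langle\nabla h(v)-\nabla h(x),v-w\rangle=D_h(w,v)+D_h(v,x)-D_h(w,x).\tag{4}$$

**Lemma 2.1.** *For all $w,u_1,\dots,u_n\in\mathcal X$,*

$$\sum_{i=1}^nD_{h_i}(w,u_i)\ge\frac1{2s}\Big\|\nabla H(w)-\sum_{i=1}^n\nabla h_i(u_i)\Big\|^2.$$

*Proof.* The left side is a nonnegative function $\psi(w)$ that differs from $H$ by an affine function. By the descent lemma, $0\le\psi(w-\frac1s\nabla\psi(w))\le\psi(w)-\frac1{2s}\|\nabla\psi(w)\|^2$. ∎

Taking $u_j=w$ for $j\ne i$ gives

$$2D_{h_i}(w,u)\ge\tfrac1s\|\nabla h_i(w)-\nabla h_i(u)\|^2.\tag{5}$$

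Taking all $u_i$ equal gives the same bound for $H$. Since $D_H(w,x)+D_H(x,w)=\langle\nabla H(w)-\nabla H(x),w-x\rangle$, it follows that

$$2D_H(w,x)\le2\langle\nabla H(w)-\nabla H(x),w-x\rangle-\tfrac1s\|\nabla H(w)-\nabla H(x)\|^2.\tag{6}$$

## 3 The Multi-Operator Splitting Scheme

### 3.1 Related schemes

1. For $f=g=0$, (2) is the Douglas, or stabilizing correction, scheme [8, 9] applied to $\dot x=-\nabla H(x)$; see [2, (1.3)] with implicitness parameter $1$. Its stability is usually studied for commuting linear terms. For the scalar test equation, Hundsdorfer [12] showed that the largest sector of unconditional stability has half-angle $\pi/(2(n-1))$. That analysis imposes no step size restriction on convex quadratics.
2. The resolvent splittings of Ryu [16] and of Malitsky and Tam [14] converge for every step size, but store $m-1$ vectors for $m$ operators. The accompanying lower bounds on storage concern general monotone operators and resolvent evaluations only. They do not apply to (2), which stores one vector and also uses gradients.
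3. Selective linearization [10] likewise treats one term implicitly while linearizing the others. Its convergence relies on a descent test and an adaptive order, and (2) has neither.
4. Variance-reduced proximal point methods [18] use proximal steps shifted by gradients at a reference point. They sample the terms at random, with step sizes governed by the individual Lipschitz constants.

### 3.2 An inequality for the corrections

Define

$$\theta=\frac{s+1}{ns},\qquad\kappa=\frac{s+1}{s(n+s+1)}+\frac1s-1.$$

The elementary bound $\alpha\|a\|^2+\beta\|b\|^2\ge\frac{\alpha\beta}{\alpha+\beta}\|a+b\|^2$, valid for $\alpha,\beta>0$, gives

$$\theta\|a\|^2+\tfrac1s\|b\|^2+\big(\tfrac1s-1\big)\|a+b\|^2\ge\kappa\|a+b\|^2.\tag{7}$$

Moreover, $\kappa>0$ if and only if $(s-1)(n+s)<2$. In particular, $\kappa>0$ whenever $s\le1+\frac2{n+2}$.

The next lemma uses the telescoping argument familiar from incremental proximal methods [5]. Since all corrections are anchored at the same point, their errors add up to one Bregman distance of $H$.

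**Lemma 3.1.** *Let $x,v_0\in\mathcal X$ and $v_i=\operatorname{prox}_{h_i}(v_{i-1}+\nabla h_i(x))$. Put $c=\nabla H(x)$ and $\tilde c=\sum_i\nabla h_i(v_i)$. Then $v_n=v_0+c-\tilde c$, and for every $w\in\mathcal X$,*

$$\|v_n-w\|^2+\theta\|\tilde c-c\|^2+\tfrac1s\|\tilde c-\nabla H(w)\|^2\le\|v_0-w\|^2+2D_H(w,x).\tag{8}$$

*Proof.* Let $\delta_i=v_{i-1}-v_i=\nabla h_i(v_i)-\nabla h_i(x)$. Then $\sum_i\delta_i=\tilde c-c$, which is the first claim. By (4),

$$\|v_{i-1}-w\|^2+2D_{h_i}(w,x)=\|v_i-w\|^2+\|\delta_i\|^2+2D_{h_i}(v_i,x)+2D_{h_i}(w,v_i).$$

Sum over $i$. By (5) and the Cauchy–Schwarz inequality,

$$\sum_i\big(\|\delta_i\|^2+2D_{h_i}(v_i,x)\big)\ge\big(1+\tfrac1s\big)\sum_i\|\delta_i\|^2\ge\theta\|\tilde c-c\|^2.$$

Lemma 2.1 bounds the remaining sum $\sum_i2D_{h_i}(w,v_i)$ from below. ∎

## 4 Weak Convergence and Rates

The two positions of the nonsmooth term need different arguments. When $g=0$, the distance to a minimizer decreases. When $f=0$, the norm of a subgradient decreases.

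### 4.1 The case $g=0$

**Theorem 4.1.** *Let $g=0$ and $\gamma L\le1+\frac2{n+2}$. Then $x^k$ and $v_0^k$ converge weakly to the same minimizer. For every minimizer $x^*$,*

$$\sum_{k=0}^\infty\big(\Phi(v_0^k)-\Phi^*\big)\le\frac{1+\max\{\gamma L-1,0\}(1+1/\kappa)}{2\gamma}\,\|x^0-x^*\|^2.$$

*Proof.* Here $x^k=z^k$ and $x^{k+1}=v_n^k$. Write $x=x^k$, $x^+=x^{k+1}$ and $p=v_0^k$, and let $c,\tilde c$ be as in Lemma 3.1. Then $a:=x-c-p\in\partial f(p)$. With $c^*=\nabla H(x^*)$ we have $x^*=\operatorname{prox}_f(x^*-c^*)$, so firm nonexpansiveness gives

$$\|p-x^*\|^2\le\|x-x^*-(c-c^*)\|^2-\|a+c^*\|^2.$$

Adding (6) with $w=x^*$, we obtain

$$\|p-x^*\|^2+2D_H(x^*,x)\le\|x-x^*\|^2-\|a+c^*\|^2-\big(\tfrac1s-1\big)\|c-c^*\|^2.$$

Now apply (8) with $w=x^*$, and apply (7) to the vectors $c-\tilde c$ and $\tilde c-c^*$. This yields

$$\|x-x^*\|^2-\|x^+-x^*\|^2\ge\|a+c^*\|^2+\kappa\|c-c^*\|^2\ge\frac{\kappa}{1+\kappa}\|x-p\|^2.\tag{9}$$

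Hence $\|x^k-x^*\|$ converges and $x^k-v_0^k\to0$. The vector $x-p+\nabla H(p)-\nabla H(x)$ belongs to $\partial\Phi(p)$ and tends to zero. Every weak cluster point is therefore a minimizer, and Opial's lemma applies.

For the rate, start from

$$\|p-x^*\|^2=\|x-x^*\|^2-\|x-p\|^2-2\langle a+c,p-x^*\rangle.$$

We have $\langle a,p-x^*\rangle\ge f(p)-f(x^*)$ and

$$\langle c,p-x^*\rangle=H(p)-H(x^*)-D_H(p,x)+D_H(x^*,x).$$

Inserting these into (8) and using the descent lemma gives

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2\big(\Phi(p)-\Phi^*\big)+(s-1)\|x-p\|^2.$$

Sum over $k$, and bound $\sum_k\|x^k-v_0^k\|^2$ by (9). ∎

**Remark 4.2.** For $\gamma L\le1$, the average of $v_0^0,\dots,v_0^{k-1}$ has objective error at most $\|x^0-x^*\|^2/(2\gamma k)$, independently of $n$. Also, the proof of weak convergence remains valid when $\partial f$ is replaced by any maximal monotone operator $\mathbb A$ such that $\mathbb A+\nabla H$ has a zero.

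### 4.2 The case $f=0$

**Theorem 4.3.** *Let $f=0$ and $\gamma L\le1+\frac2{n+2}$. Put*

$$y^k=\gamma^{-1}(z^k-x^k)+\nabla H(x^k)\in\partial\Phi(x^k).$$

*Then $x^k$ converges weakly to a minimizer, $\|y^k\|$ is nonincreasing, and*

$$\Phi(x^k)-\Phi^*=O(1/k),\qquad\|y^k\|=O(1/k).$$

*Proof.* We drop the index $k$ and mark index $k+1$ by a plus sign. We have $v_0=x-y$, and Lemma 3.1 gives $z^+=x-\tilde c$. With $d=x^+-x$, it follows that

$$e:=d+y^+=c^+-\tilde c,\qquad x^+=\operatorname{prox}_\Phi(x+e).\tag{10}$$

Monotonicity of $\partial g$ gives $\langle c^+-c,d\rangle\le\langle y^+-y,d\rangle$. So (8) and (6), both with $w=x^+$, imply

$$\begin{aligned}
\theta\|c-\tilde c\|^2+\tfrac1s\|e\|^2+\tfrac1s\|c^+-c\|^2&\le\|d+y\|^2+2\langle y^+-y,d\rangle\\
&=\|y\|^2-\|y^+\|^2+\|e\|^2.
\end{aligned}$$

Applying (7) to $c-\tilde c$ and $c^+-c$, we obtain

$$\|y^{k+1}\|^2+\kappa\|e^k\|^2\le\|y^k\|^2.\tag{11}$$

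By (10), the iteration is an inexact proximal point method in the sense of [15]. We show that its errors are summable. Convexity gives

$$\Phi(x^+)-\Phi(x)\le\langle y^+,e-y^+\rangle\le\tfrac12\|e\|^2-\tfrac12\|y^+\|^2.$$

Together with (11), this shows that $E_k=\Phi(x^k)-\Phi^*+\frac{1+\kappa}{2\kappa}\|y^k\|^2$ satisfies

$$E_{k+1}\le E_k-\tfrac12\|y^k\|^2.\tag{12}$$

Fix a minimizer $x^*$ and define the nondecreasing sequence

$$M_k=\|x^0-x^*\|+\frac{1+\kappa}{2\kappa}\|y^0\|+\sum_{j<k}\|e^j\|.$$

By (10), $\|x^{k+1}-x^*\|\le\|x^k-x^*\|+\|e^k\|$. Since $\Phi(x^k)-\Phi^*\le\|y^k\|\|x^k-x^*\|$, we get $E_k\le M_k\|y^k\|$. If $E_k>0$, then (12) gives $1/E_{j+1}-1/E_j\ge1/(2M_k^2)$ for $j<k$. In all cases,

$$E_k\le2M_k^2/k.\tag{13}$$

Next, (12) and the monotonicity of $\|y^k\|$ give $k\|y^{2k}\|^2\le2E_k$. By (11) and the Cauchy–Schwarz inequality,

$$M_{4k}-M_{2k}\le\sqrt{2k/\kappa}\,\|y^{2k}\|\le2\sqrt{E_k/\kappa}.\tag{14}$$

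Since $E_k\le E_0$, (14) first shows that $M_{2^l}=O(l)$. Then (13) gives $\sqrt{E_{2^l}}=O(l\,2^{-l/2})$, and a second use of (14) shows that $M_k$ is bounded.

Consequently $\sum_k\|e^k\|<\infty$, $E_k=O(1/k)$ and $\|y^k\|=O(1/k)$. Summability of the errors implies that $\|x^k-x^*\|$ converges for every minimizer. Since $y^k\to0$, Opial's lemma finishes the proof. ∎

Theorems 4.1 and 4.3 prove the lower bound in (3).

## 5 Sharpness of the Step Size

We prove the upper bound by constructing a cycle; see [11] for the use of cycles against other first-order methods. Write points of $\mathbb R^3$ as $(r,\xi)\in\mathbb R\times\mathbb R^2$.

The idea is as follows. For $H=\frac s2\|\cdot\|^2$ with $s$ near $1$, the gradient step moves $r$ from $1$ to about $0$. If $r^2/2$ is cut into $N$ thin layers, the corrections carry $r$ back to within $O(1/N)$ of $1$. A fixed number of further pieces, inserted along the way, reverse a small vector $\xi$ and close the remaining gap in $r$. The pieces that turn $\xi$ act at different values of $r$, so each can use almost all of the available curvature in $\xi$.

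### 5.1 Reversing the transverse variable

Let $\mathbf 1=(1,1)$ and $q=1/50$. The first lemma uses the classical fact that a product of positive definite matrices can turn a vector through any angle (compare [3]).

**Lemma 5.1.** *There are an integer $J\ge4$, vectors $\xi_0,\dots,\xi_J\in\mathbb R^2$, and symmetric matrices $A_j\succ0$ and $0\prec B_j\prec I$ such that*

$$\sum_{j=1}^JA_j=I,\qquad(I+B_j)\xi_j=\xi_{j-1}+A_j\mathbf 1\quad(1\le j\le J).\tag{15}$$

*Moreover, $\xi_0=0$, $\xi_{J-1}=-(1+2q)\mathbf 1$, $\xi_J=-\mathbf 1$, and $A_j=B_j=qI$ for $j=J-1,J$.*

*Proof.* Write $a\to b$ if $\|a-\frac32b\|<\frac12\|b\|$. In that case $a-\frac32b=tOb$ for a reflection $O$ and some $0\le t<\frac12$. So $a=(I+B)b$, where $B=\frac12I+tO$ satisfies $0\prec B\prec I$.

If $0<\|b\|<\|a\|$, there is a finite chain $a\to\dots\to b$. To see this, identify $\mathbb R^2$ with $\mathbb C$ and write $a=\exp(\mu)b$ with $\operatorname{Re}\mu>0$. The points $\exp(-j\mu/m)a$, $0\le j\le m$, form a chain for large $m$, because

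$$\big|\exp(\mu/m)-\tfrac32\big|^2=\tfrac14-\operatorname{Re}\mu/m+O(m^{-2}).$$

Choose two chains

$$(0.96,0)\to\xi_1\to\dots\to\xi_l=(0,0.9),$$
$$(0,1.86)\to\xi_{l+1}\to\dots\to\xi_{J-2}=-(1+4q+2q^2)\mathbf 1.$$

The second exists because its endpoint has norm less than $1.53$. For $j\le J-2$, set $A_1^0=\operatorname{diag}(0.96,0)$, $A_{l+1}^0=\operatorname{diag}(0,0.96)$, and $A_j^0=0$ otherwise. These matrices sum to $(1-2q)I$, and $\xi_{j-1}+A_j^0\mathbf 1\to\xi_j$.

The relation $\to$ is open. It therefore persists when $A_j^0$ is replaced by

$$A_j=(1-t)A_j^0+t\,\frac{1-2q}{J-2}\,I\succ0$$

with $t>0$ small. This provides $A_j$ and $B_j$ for $j\le J-2$. For $j=J-1,J$, (15) follows by substitution. ∎

We now realize these matrices by convex functions whose sum is quadratic.

**Lemma 5.2.** *There are constants $K,\lambda_0>0$ and disjoint nonempty open intervals $U_1,\dots,U_{J-2}\subset(0,1)$, in increasing order, with the following property. For each $\lambda\in[0,\lambda_0]$ there are smooth convex functions $G_1,\dots,G_J$ on $\mathbb R^3$, even in $\xi$, such that:*

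*(i) $\sum_jG_j(r,\xi)=\frac{JK}2r^2+\frac12\|\xi\|^2$;*

*(ii) $\nabla G_j(1,\mathbf 1)=(K,A_j\mathbf 1)$ for all $j$;*

*(iii) for $j\le J-2$, $G_j$ does not depend on $\lambda$, and $\nabla G_j(r,\xi_j)=(Kr,B_j\xi_j)$ for $r\in U_j$;*

*(iv) $\nabla G_{J-1}(1,\xi_{J-1})=(K-\lambda,B_{J-1}\xi_{J-1})$ and $\nabla G_J(1,\xi_J)=(K,B_J\xi_J)$.*

*Proof.* Choose intervals $U_j$ with disjoint closures in $(0,1)$. The $J$-tuples of positive definite matrices with sum $I$ form a convex set. It contains $(A_1,\dots,A_J)$. For each $j$, it also contains the tuple with $j$th entry $B_j$ and all other entries $(I-B_j)/(J-1)$.

A partition of unity gives a smooth path $(W_1(r),\dots,W_J(r))$ in this set that equals $(A_1,\dots,A_J)$ outside a compact subset of $(0,1)$ and satisfies $W_j=B_j$ on $U_j$. By compactness, all $W_j(r)\succeq3\delta I$ for some $\delta>0$.

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\Lambda\ge1$ put $\beta(\xi)=\vartheta(\Lambda^{-1}\log\|\xi\|)$, with $\beta(0)=1$. Then $\|\xi\|\|\nabla\beta\|+\|\xi\|^2\|\nabla^2\beta\|=O(1/\Lambda)$ uniformly. Define

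$$\chi_j(r,\xi)=\tfrac12\langle\xi,A_j\xi\rangle+\tfrac12\beta(\xi)\langle\xi,(W_j(r)-A_j)\xi\rangle.$$

These functions sum to $\frac12\|\xi\|^2$, and uniformly on $\mathbb R^3$,

$$\nabla_\xi^2\chi_j=(1-\beta)A_j+\beta W_j(r)+O(1/\Lambda).$$

Fix $\Lambda$ so large that $\nabla_\xi^2\chi_j\succeq2\delta I$ and that $\beta=1$ near $\mathbf 1$ and near every $\xi_j$.

Choose a smooth, compactly supported function $\psi$, even in $\xi$, that equals $r-1$ near $(1,\xi_{J-1})$ and vanishes near $(1,\pm\mathbf 1)$. Subtract $\lambda\psi$ from $\chi_{J-1}$ and add it to $\chi_J$. If $\lambda_0$ is small, we still have $\nabla^2_\xi\chi_j\succeq\delta I$ for all $\lambda\in[0,\lambda_0]$.

The $r$-dependent parts of the $\chi_j$ have compact support. Hence $|\partial_r^2\chi_j|$ and $\|\partial_r\nabla_\xi\chi_j\|$ are bounded by a constant $b>0$, uniformly in $j$ and $\lambda$. With $K=b+b^2/\delta$, the Schur complement shows that $G_j=\chi_j+\frac K2r^2$ is convex. Properties (i)–(iv) hold by construction. ∎

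### 5.2 An orbit of period two

**Theorem 5.3.** *There are absolute constants $C$ and $n_0$ with the following property. If $n\ge n_0$ and $\gamma L\ge1+C/n$, there are convex $C^1$ functions $h_1,\dots,h_n$ on $\mathbb R^3$ with*

$$h_1(x)+\dots+h_n(x)=\tfrac L2\|x\|^2$$

*for which (2), with $f=g=0$, has an orbit of exact period two.*

*Proof.* Set

$$N=n-J-1,\qquad\varepsilon^2=\frac2{\lambda_0N},\qquad\eta=JK\varepsilon^2,\qquad C=\frac{4JK}{\lambda_0}.$$

For large $n$ we have $\eta\le C/n\le1$, and hence $s\ge1+\eta$.

*The pieces.* With $\lambda\in[0,\lambda_0]$ to be chosen later, let

$$P_0(r,\xi)=\frac{s-1-\eta}2r^2+\frac{s-1}2\|\xi\|^2,\qquad P_j(r,\xi)=\varepsilon^2G_j(r,\xi/\varepsilon)\quad(1\le j\le J).$$

Define a mesh by

$$t_0=-\frac{\eta}{s-\eta}\in[-1,0],\qquad\Delta=\frac{1-t_0}{N+1}\le\frac2N,\qquad t_i=t_0+i\Delta,$$

so that $t_{N+1}=1$. Partition $\mathbb R$ into $T_1=(-\infty,t_2)$, the intervals $T_i=[t_i,t_{i+1})$ for $1<i<N$, and $T_N=[t_N,\infty)$. Let $R_i(r)$ be the convex $C^1$ function with

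$$R_i(0)=0,\qquad R_i'(r)=\int_0^r1_{T_i}(t)\,dt.$$

Then $\sum_iR_i=r^2/2$. By Lemma 5.2(i), the $n$ convex functions $P_0,\dots,P_J,R_1,\dots,R_N$ sum to $\frac s2(r^2+\|\xi\|^2)$.

*The order.* Both $\Delta$ and $\eta$ are $O(1/n)$, uniformly in $s$. So for large $n$ there are indices $1\le i_1<\dots<i_{J-2}\le N$ with $[t_{i_j},t_{i_j}+\eta]\subset U_j$. List the pieces as

$$P_0,\ R_1,\ \dots,\ R_N,\ P_{J-1},\ P_J,$$

and insert $P_j$ immediately after $R_{i_j}$ for $1\le j\le J-2$.

*One iteration.* Start at $x=(1,\varepsilon\mathbf 1)$, so that $v_0=(1-s)x$. The correction for a piece $h$ sends $v$ to the unique solution $v'$ of

$$v'+\nabla h(v')=v+\nabla h(x).\tag{16}$$

For $P_0$ the right side is $(-\eta,0)$, so the result is $(t_0,0)$.

We claim that once $R_1,\dots,R_i$ and $P_0,\dots,P_j$ have been applied, with $j\le J-2$, the current point is $(r,\varepsilon\xi_j)$ with

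$$t_i\le r\le\min\{1,\ t_i+jK\varepsilon^2\}.\tag{17}$$

This holds for $i=j=0$.

The correction for $R_i$ leaves $\xi$ unchanged and acts on $r$ by a nondecreasing nonexpansive map that fixes $1$. This map sends $t_{i-1}$ to $t_i$, because $R_i'(1)-R_i'(t_i)=\Delta$. It therefore preserves (17).

When $P_j$ is applied, the current point is $(r,\varepsilon\xi_{j-1})$ with $0<t_{i_j}\le r\le1$. Put

$$r'=\frac{r+K\varepsilon^2}{1+K\varepsilon^2}.$$

Then $r\le r'\le\min\{1,r+K\varepsilon^2\}$, so $r'\in[t_{i_j},t_{i_j}+\eta]\subset U_j$. By Lemma 5.2(ii), (iii) and (15), the point $(r',\varepsilon\xi_j)$ solves (16). This proves the claim.

Just before $P_{J-1}$ is applied, the point is thus $(r,\varepsilon\xi_{J-2})$ with $1-\Delta\le r\le1$. This value of $r$ does not depend on $\lambda$. We may therefore choose

$$\lambda=\frac{1-r}{\varepsilon^2}\in[0,\lambda_0].$$

Then $1+\varepsilon^2(K-\lambda)=r+K\varepsilon^2$. By Lemma 5.2(ii), (iv) and (15), the last two corrections produce $(1,\varepsilon\xi_{J-1})$ and then $(1,\varepsilon\xi_J)=(1,-\varepsilon\mathbf 1)$.

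All pieces are even in $\xi$, so the iteration commutes with $(r,\xi)\mapsto(r,-\xi)$. The next iteration therefore returns to $(1,\varepsilon\mathbf 1)$. ∎

This completes the proof of (3).

**Remark 5.4.** At $\gamma L=1+C/n$, the uncorrected method on this problem is gradient descent, and it multiplies the distance to the minimizer by $C/n$ in each step. The corrected method stays at distance greater than $1$ forever.

## 6 Applications to Quadratic Terms

In this section $\mathcal X$ is finite dimensional and each $h_i$ is quadratic, with Hessian $Q_i\succeq0$. With the normalization $\gamma=1$, put

$$S=\sum_iQ_i,\qquad\Pi=(I+Q_n)^{-1}\cdots(I+Q_1)^{-1}.$$

The vectors $y_i=x-v_i$ satisfy $y_{i-1}=(I+Q_i)y_i$.

### 6.1 Purely quadratic problems

For $f=g=0$ the iteration is $x^+=x-\Pi\nabla H(x)$, which is the classical linear Douglas scheme. Without commutativity, its stability limit over all $n$ equals that of the explicit Euler method.

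**Theorem 6.1.** *Let $f=g=0$ and let all $h_i$ be convex quadratics.*

*(i) If $\gamma L\le2$, then $x^k$ converges linearly to a minimizer.*

*(ii) If $\gamma L>2$, then for every sufficiently large number of pieces there is a quadratic decomposition of $\frac L2\|x\|^2$, on some Euclidean space, for which (2) has an unbounded orbit.*

*Proof.* (i) Put $y=y_n$, $u=y_0-y=\sum_iQ_iy_i$ and $V=\sum_i\|Q_iy_i\|^2$. Telescoping $\|y_{i-1}\|^2-\|y_i\|^2$ gives

$$\sum_i\langle Q_iy_i,y_i\rangle=\langle u,y\rangle+\tfrac12\|u\|^2-\tfrac12V.$$

Since $S\preceq2I$,

$$0\le\sum_i\big\langle Q_i(y_i-\tfrac u2),y_i-\tfrac u2\big\rangle=\langle u,y\rangle-\tfrac12V-\tfrac12\|u\|^2+\tfrac14\langle Su,u\rangle\le\langle u,y\rangle-\tfrac12V.$$

As $y_0=\nabla H(x)$ and $x^+=x-y$, we obtain

$$H(x)-H(x^+)\ge\tfrac12V+\big(\|y\|^2-\tfrac12\langle Sy,y\rangle\big).$$

Both terms on the right are nonnegative quadratic forms in $y$. If $V=0$, then all $y_i=y$ and $Sy=0$, so the sum of the two forms is positive definite. Since $y=\Pi\nabla H(x)$ and $\Pi$ is invertible, there are $c_1,c_2>0$ with

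$$H(x)-H(x^+)\ge c_1\|\nabla H(x)\|^2\ge c_2\big(H(x)-\min H\big).$$

The objective error and the steps therefore decay geometrically, which proves (i).

(ii) Consider the $n$ roots of $\omega^n=-n$, which have modulus $\rho=n^{1/n}$. Let $\Omega$ be the set of roots with $\operatorname{Re}\omega>1$, and put $\tau=\sum_{\omega\in\Omega}(\omega-1)^{-1}$. This number is real because $\Omega$ is closed under conjugation.

The logarithmic derivative of $t^n+n$ at $t=1$ shows that the sum of $(1-\omega)^{-1}$ over all roots is $n/(n+1)$. Hence

$$\tau=\sum_{\omega^n=-n}\max\Big\{\operatorname{Re}\frac1{1-\omega},0\Big\}-\frac n{n+1},\qquad\operatorname{Re}\frac1{1-\omega}=\frac12-\frac{\rho^2-1}{2|1-\omega|^2}.$$

The summands lie in $[0,\frac12]$ and tend to $\frac12$ uniformly outside any fixed neighborhood of $\omega=1$. The roots are equally spaced, so $\tau/n\to\frac12$. Given $s>2$, we thus have $0<n/\tau<s$ for all large $n$.

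Work in the real space $\{y\in\mathbb C^\Omega:y_{\bar\omega}=\overline{y_\omega}\}$ with inner product $\sum_\omega y_\omega\overline{y'_\omega}$. Define

$$\delta_j=(\omega^{-j})_{\omega\in\Omega},\qquad y_j=\Big(\frac{\omega^{-j}}{\omega-1}\Big)_{\omega\in\Omega},\qquad Q_j=\frac{\rho^{2j}}\tau\langle\cdot,\delta_j\rangle\delta_j\succeq0.$$

Then $Q_jy_j=\delta_j=y_{j-1}-y_j$, so $\Pi y_0=y_n=-y_0/n$. Also $S=(n/\tau)I$, since $\sum_{j=1}^n(\omega'/\omega)^j=0$ for distinct roots $\omega,\omega'$.

Append one more piece, with Hessian $(s-n/\tau)I$. Now $S=sI$, while $\Pi$ has only been multiplied by a positive scalar. It still has a negative eigenvalue, so the iteration matrix $I-s\Pi$ has an eigenvalue greater than $1$. ∎

### 6.2 Two nonsmooth terms

The assumption $f=0$ or $g=0$ in Section 4 cannot be traded for a smaller step size. Ryu and Vũ [17] found a comparable failure for a different correction of Davis–Yin splitting, on general monotone inclusions. Here it occurs in convex quadratic programming.

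**Proposition 6.2.** *Let $Q_1,Q_2$ be any two noncommuting positive semidefinite $2\times2$ matrices, and let $h_i(\alpha,\beta)=\frac12\langle\beta,Q_i\beta\rangle$ on $\mathbb R^2\times\mathbb R^2$. For every $\gamma>0$ there are two planes meeting only at the origin such that (2), with $f$ and $g$ their indicator functions, has an orbit with $(x^k)$ unbounded.*

*Proof.* The $2\times2$ matrix $\Pi=(I+Q_2)^{-1}(I+Q_1)^{-1}$ is nonsymmetric and has positive determinant. We first find a symmetric $M\succ0$ such that $M\Pi M$ has an eigenvalue outside $[0,\infty)$.

If $\frac12(\Pi+\Pi^\top)\succ0$, let $M$ be its inverse square root. Then $M\Pi M$ is the identity plus a nonzero skew matrix. Otherwise, choose an orthonormal basis in which $\Pi_{11}\le0$, and let $M=\operatorname{diag}(t,1/t)$. For large $t$ we have $\operatorname{tr}(M\Pi M)<2\sqrt{\det(M\Pi M)}$, which rules out two nonnegative eigenvalues.

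Let $g$ and $f$ be the indicator functions of $\{\beta=0\}$ and $\{\beta=\varepsilon M\alpha\}$, respectively. For $z=(\alpha,\beta)$ we have $x=(\alpha,0)$ and $\nabla h_i(x)=0$. Thus (2) becomes

$$\alpha^+=(I+\varepsilon^2M^2)^{-1}(\alpha-\varepsilon M\beta),\qquad\beta^+=\beta+\varepsilon\Pi M\alpha^+.$$

Its matrix is

$$T=I+\varepsilon\begin{pmatrix}0&-M\\ \Pi M&0\end{pmatrix}+O(\varepsilon^2).$$

The displayed block matrix has characteristic polynomial $\det(\mu^2I+M\Pi M)$, and so has an eigenvalue with positive real part. By continuity, the same holds for $(T-I)/\varepsilon$ when $\varepsilon>0$ is small.

Hence $T$ has spectral radius greater than $1$, and some real orbit grows exponentially. If $(\alpha^k)$ were bounded, $(\beta^k)$ would grow at most linearly. So $x^k=(\alpha^k,0)$ is unbounded. ∎

**Remark 6.3.** No step size rule based only on the smooth terms can therefore guarantee convergence of Algorithm 3 in [1]. Adding zero pieces extends this to every $n\ge2$. On the same example Davis–Yin splitting reduces to DRS, because $\nabla H(x^k)=0$, and converges for every step size.

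## 7 Concluding Remarks

We have determined how the step size of the scheme of [1] behaves when the smooth term is cut into many pieces. With at most one nonsmooth term, the threshold is $(1+\Theta(1/n))/L$. The corrections can thus cost asymptotically half of the explicit range $2/L$, but never more. For purely quadratic splittings they cost nothing, and in the worst case their benefit vanishes as $n$ grows. With two nonsmooth terms, two corrections can destroy convergence at any step size.

We have not optimized the constants in Theorem 5.3. The exact values of $\sigma_n$, and the limit of $n(\sigma_n-1)$ if it exists, remain open.
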